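# Success Exponent of the BSC–BEC Wiretapper: An Unbounded Gain near Zero Secrecy Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan [1] bounded the tradeoff between the error exponent of a wiretap code and the success exponent of a guessing wiretapper. His codes combine decodable junk data with a memoryless prefix channel, and he left open whether another scheme does better. We show that another scheme does better by an unbounded factor.

Let the wiretapper see each input bit with a fixed probability $\eta_e\in(0,1)$, and let the main channel be binary symmetric with squared correlation $(1+\delta)\eta_e$. As $\delta\downarrow0$, the secrecy capacity $C_s$ has order $\delta^2$. Every code with decodable junk data and a memoryless or constant composition prefix has success exponent $O(\delta^3)$, whatever its codebook. Prefixing $k$ letters at a time gives $O(k^2\delta^3)$. We construct codes whose error and success exponents are both $\Omega(\delta^{5/2})$, at message rate $r_LC_s$ and guessing rate $r_\lambda C_s$, for any fixed $0\le r_\lambda<r_L<1/3$. Their prefix noise is generated from a hidden word that lies just past its estimation threshold. No reliable code has success exponent above $C_s$, and we do not determine the optimal order between $\delta^{5/2}$ and $\delta^2$.

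## I. Introduction

Alice sends a secret to Bob over a noisy channel while Eve listens through another. If Eve can test candidates against a verifier, security depends on the probability that her list of guesses contains the secret. Chan [1] called its decay rate the *success exponent*. For the wiretap channel of Csiszár and Körner [2], he obtained simultaneous lower bounds on this exponent and on the error exponents. He left their optimality open, and remarked that an improvement through a better coding scheme would be a surprise.

His encoder is randomized in two stages. Junk data, which Bob decodes along with the secret, selects a codeword. A prefix discrete memoryless channel (DMC) then adds noise to it. Merhav [3] later found the exact single-guess exponent of the constant composition ensemble, and it agrees with Chan's bound. The leakage exponents in [4]–[6] are also derived within this architecture.

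We show that the architecture itself can lose an unbounded factor. In our example, Bob has a binary symmetric channel (BSC) and Eve a binary erasure channel (BEC). The pair is at distance $\delta$ from the boundary where the secrecy capacity vanishes. Its rate–equivocation region was studied by Ozel and Ulukus [7]. At the rates stated in the abstract, we prove the following as $\delta\downarrow0$.

| Codes | Best success exponent |
|---|---|
| Decodable junk, memoryless or constant composition prefix | $\Theta(\delta^3)$ |
| The same, on $k$ letters at a time | $O(k^2\delta^3)$ |
| The codes constructed here | $\Omega(\delta^{5/2})$ |
| All reliable codes | $O(\delta^2)$ |

The upper bounds hold even if Bob's error exponent is zero, whereas the new codes also have error exponent $\Omega(\delta^{5/2})$. In particular, no fixed multi-letter extension of the bound in [1] is tight for all binary-input channels.

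In the new scheme, a codeword is a list of quadratic forms. Alice evaluates them at a random hidden word and uses the values to bias her inputs. Quadratic Gaussian fields were used for encryption by Fyodorov [8], and Bereyhi et al. [9] proposed Gaussian fields as wiretap encoders on the basis of a replica calculation. In those works the message is the argument of the field. Here the message and junk data select the field, and the argument is noise.

The analysis uses Guerra's interpolation [10] and its adaptive form due to Barbier and Macris [11], which was applied to nonlinear observations in [12]. We apply these methods to fractional moments, which Talagrand [13] studied for spin glasses. The converse uses a change of measure in the manner of Dueck and Körner [14].

Sections II and III give the notation and the problem, and Section IV describes the scheme. Sections V and VI prove the estimates behind the success and error exponents. Section VII contains the converse argument. The theorems are stated in Section VIII, and Section IX lists what remains open.

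## II. Preliminaries

Logarithms are natural and channel alphabets are finite. We write $I(X\wedge Y)$ for mutual information, $D$ for divergence, $d_{\rm var}$ for variation distance, $\operatorname{Avg}$ for a uniform average, and $|x|^+$ for $\max\{x,0\}$. The relation $a_n\mathrel{\dot\le}e^{nb}$ means $\limsup\frac1n\ln a_n\le b$. Constants in $O(\cdot)$ are absolute, except that in statements about the BSC–BEC channel they may depend on $\eta_e$.

Fix two input distributions $P_+,P_-$ with average $P_0$. For a channel $W$, let $\pi=P_0W$, discard outputs with $\pi(z)=0$, and put
$$t(z)=\frac{P_+W(z)-P_-W(z)}{2\pi(z)},\qquad \eta=\sum_z\pi(z)t(z)^2,\qquad \mu=\sum_z\pi(z)t(z)^4. \tag{1}$$
Then $|t|\le1$ and $\mu\le\eta$. An input *of bias* $g\in[-1,1]$ is one drawn from $\frac{1+g}2P_++\frac{1-g}2P_-$. Its output distribution is $\pi(1+gt)$. Subscripts $b$ and $e$ refer to Bob's and Eve's channels.

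For $\alpha\in[\frac12,\frac32]$ and $|x|\le1$, define
$$\phi_\alpha(x)=\frac{(1+x)^\alpha+(1-x)^\alpha-2}{2\alpha(\alpha-1)}=\frac{x^2}2+\frac{(2-\alpha)(3-\alpha)}{24}x^4+O(x^6), \tag{2}$$
with $\phi_1$ defined by continuity. The remainder is uniform because the Taylor coefficients are nonnegative, nonincreasing in $\alpha$, and summable at $\alpha=\frac12$. A random sign with mean $x$ has entropy $\ln2-\phi_1(x)$, and $\phi_1''(x)=1/(1-x^2)$.

We use two published results.

- The secrecy capacity is $C_s=\max\,[I(\tilde X\wedge Y)-I(\tilde X\wedge Z)]$, where the maximum is over $\tilde X\to X\to YZ$ [2].
- If $P$ is any distribution and $P'$ a product distribution on $n$ finite coordinates, there is a coupling under which the expected number of differing coordinates is at most $\sqrt{nD(P\|P')}$ (Marton [15]).

## III. Problem formulation

### A. Transmission model

We use the model of [1] without a public message. A secret $\mathsf S$, uniform on $\{1,\dots,L\}$, is stochastically encoded into $X^n$. Bob and Eve receive $Y^n$ and $Z^n$ through the DMCs $W_b$ and $W_e$. Bob decodes $\mathsf S$ with error probability $e_b$. Eve knows the code and makes $\lambda$ guesses, and $s_e$ is her largest possible probability of including $\mathsf S$ among them.

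For a sequence of codes, $R_L$ and $R_\lambda$ are the exponential growth rates of $L$ and $\lambda$. The error and success exponents are
$$E_b=\liminf_n-\tfrac1n\ln e_b,\qquad S_e=\liminf_n-\tfrac1n\ln s_e .$$
Alice wants both to be large. The sequence is *reliable* if $e_b\to0$.

Define the *leakage* as $\ell=\min_{P'}\operatorname{Avg}_l d_{\rm var}(P_{Z^n|\mathsf S=l},P')$. If $Z^n$ had law $P'$ independently of $\mathsf S$, Eve would succeed with probability $\lambda/L$. Hence
$$s_e\le\lambda/L+\ell. \tag{3}$$

### B. Residual memory

**Definition III.1 (Residual memory).** A sequence of codes has *residual memory $k$* if there are finite random variables $\tilde X$, with $\tilde X\to X^n\to Y^nZ^n$, such that:

1. $\mathsf S$ is a function of $\tilde X$, and $H(\tilde X|Y^n)=o(n)$;
2. the coordinates can be split into blocks $\mathcal B$ of size at most $k$ with
$$\sum_{\mathcal B}H(X_{\mathcal B}|\tilde X)-H(X^n|\tilde X)=o(n).$$

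In words, once everything Bob decodes is fixed, the remaining randomness is nearly independent across blocks. Nothing is assumed about the codebook.

Whenever the bound on $E_b$ in [1] is positive, Bob decodes both the messages and the junk data [1, Section VI]. Taking these as $\tilde X$ shows that those codes have residual memory 1, with or without superposition and rate reallocation. This remains true for a *constant composition prefix*, meaning one that is uniform on a conditional type class, since its divergence from a product distribution is $O(\ln n)$. Applying either scheme to $k$ channel uses at a time gives residual memory $k$.

### C. The BSC–BEC channel

Fix $\eta_e\in(0,1)$, let $\delta>0$ be small, and put $\eta_b=(1+\delta)\eta_e$. The input is $X\in\{\pm1\}$. Eve receives $X$ with probability $\eta_e$ and an erasure otherwise. Bob receives $Y\in\{\pm1\}$ with $\mathbb E[Y|X]=\sqrt{\eta_b}\,X$. We take $Y$ and $Z$ conditionally independent given $X$.

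When $P_\pm$ are the two point masses, this notation agrees with (1), and $\mu_e=\eta_e$, $\mu_b=\eta_b^2$. By Lemma A.3,
$$C_s=\frac{3\eta_e}{4(1-\eta_e)}\,\delta^2+O(\delta^3). \tag{4}$$

## IV. Coding scheme

### A. Junk data and a general prefix

Let $G$ be a random codeword that specifies an input distribution $P_G$ for the whole block, with $\mathbb EP_G=P_0^n$. Draw independent copies $G_{jl}$ for $j\le J$ and $l\le L$. To send $l$, Alice picks $j$ uniformly and samples her input from $P_{G_{jl}}$.

For each receiver, put $F(G,z^n)=P_GW^n(z^n)/\pi^n(z^n)$. Moments of $F$ are always taken with $z^n\sim\pi^n$ independent of $G$. The next lemma combines standard threshold decoding and resolvability bounds (see [4]).

**Lemma IV.1 (Random code).** Suppose $0<\rho\le1$ and
$$\mathbb EF_b^{1-\rho}\mathrel{\dot\le}e^{-n\rho I_b},\qquad \mathbb EF_e^{1+\rho}\mathrel{\dot\le}e^{n\rho I_e}.$$
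Let $0\le R_L<I_b-I_e$ and $E_0=\rho(I_b-I_e-R_L)/3$. Then there are codes of rate $R_L$ for which both the leakage and Bob's error probability for $(j,l)$ are $\mathrel{\dot\le}e^{-nE_0}$. They satisfy $S_e\ge\min\{R_L-R_\lambda,E_0\}$.

*Proof.* Bob looks for the unique codeword with $F_b>JL$. Over the ensemble, his output has law $\pi_b^n$ and is independent of the unsent codewords. His mean error probability is therefore at most
$$\mathbb E[F_b\mathbf 1\{F_b\le JL\}]+JL\Pr\{F_b>JL\}\le(JL)^\rho\,\mathbb EF_b^{1-\rho}.$$

Given $z^n$, the variables $F_e(G_{jl},z^n)$ are independent with mean 1. Splitting each at level $J$ gives
$$2\,\mathbb E\ell\le\mathbb E\big|\operatorname{Avg}_jF_e(G_{j1},\cdot)-1\big|\le\sqrt{J^{-1}\mathbb E[F_e^2\mathbf 1\{F_e\le J\}]}+2\,\mathbb E[F_e\mathbf 1\{F_e>J\}].$$
This is at most $\sqrt\varepsilon+2\varepsilon$, where $\varepsilon=J^{-\rho}\mathbb EF_e^{1+\rho}$.

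Let $J$ grow at rate $I_e+\frac23(I_b-I_e-R_L)$, which is positive because $I_e\ge0$. Both bounds then have exponent at least $E_0$. By Markov's inequality, some realization is within a factor 3 of both means. The bound on $S_e$ follows from (3). ∎

**Example IV.2 (Prefix DMC).** Let $G$ be a uniform sequence of signs, and let the inputs be independent with biases $wG_i$. Then
$$\mathbb EF^\alpha=\big(1+\alpha(\alpha-1)\mathbb E\phi_\alpha(wt)\big)^n\le\exp\{n\alpha(\alpha-1)\mathbb E\phi_\alpha(wt)\}.$$
So $I_b$ and $I_e$ can each be taken of the form $\eta w^2/2+\mu w^4/12+O(\rho w^2+w^6)$. On the BSC–BEC channel, $w^2=3\delta/(1-\eta_e)$ gives
$$I_b-I_e=C_s+O(\rho\delta+\delta^3).$$
Let $R_L$ be a fixed fraction less than 1 of $C_s$, and take $\rho$ to be a small multiple of $\delta$. Then $E_0$ has order $\delta^3$, and the codes have residual memory 1.

In this example Bob's advantage, of order $\delta^2$, is the difference of two quantities of order $\delta$. This is what restricts $\rho$ to order $\delta$. The next prefix obtains an advantage of the same order as the difference of two quantities of order $\delta^{3/2}$.

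### B. Prefix with a hidden word

Let $a\in(0,1]$ be the absolute constant of Lemma A.1, and put $\gamma=a^2e^{-a^2}$.

**Definition IV.3 (Hidden-word prefix).** A codeword $G=(G_1,\dots,G_n)$ consists of $N\times N$ matrices with independent standard normal entries. For $\sigma\in\{\pm1\}^N$, put
$$g_i(\sigma)=\sin\big(a\,\sigma^{\mathsf T}G_i\sigma/N\big).$$
To sample from $P_G$, Alice draws a uniform hidden word $\sigma$ and sends independent inputs of biases $g_1(\sigma),\dots,g_n(\sigma)$.

For each $\sigma$, the $g_i(\sigma)$ are independent with mean zero, so $\mathbb EP_G=P_0^n$. The likelihood ratio is
$$F=\operatorname{Avg}_\sigma\prod_{i=1}^n\big(1+t(z_i)g_i(\sigma)\big). \tag{5}$$
We will choose $N$ so that $2\gamma\eta n/N$ is slightly above 1 for both receivers.

### C. Interpolation

Fix a channel with $\eta>0$, and let $\alpha=1\pm\rho$ with $0<\rho\le\frac12$. For $\tau,h\ge0$, let $K$ be Poisson with mean $\tau N/(2\gamma\eta)$, and let $\xi\sim\mathcal N(0,hI_N)$. These are independent of each other and of the i.i.d. pairs $(G_i,z_i)$. Define
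$$F_{\tau,h}=\operatorname{Avg}_\sigma e^{\xi\cdot\sigma-Nh/2}\prod_{i=1}^K\big(1+t(z_i)g_i(\sigma)\big),\qquad \Phi(\tau,h)=\frac{2\ln\mathbb EF_{\tau,h}^\alpha}{N\alpha(\alpha-1)} .$$
A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. Hence (5) satisfies
$$\frac1n\ln\mathbb EF^\alpha\le\alpha(\alpha-1)\frac N{2n}\,\Phi\Big(\frac{2\gamma\eta n}N,0\Big)+o(1). \tag{6}$$

Let $\langle\cdot\rangle$ average over independent words $\sigma,\sigma',\dots$, each drawn with probability proportional to its term in $F_{\tau,h}$. Put
$$Q=\sigma\cdot\sigma'/N,\qquad m=\langle\sigma\rangle,\qquad \Sigma=\langle\sigma\sigma^{\mathsf T}\rangle-mm^{\mathsf T}.$$
We write $\mathbb E_\alpha$ and $\operatorname{Var}_\alpha$ for the mean and variance after reweighting by $F_{\tau,h}^\alpha/\mathbb EF_{\tau,h}^\alpha$. Finally, put
$$\kappa_\alpha=\frac{(2-\alpha)(3-\alpha)\gamma\mu}{8\eta},\qquad \Gamma_\pm(x)=\frac{x^2}2+\kappa_\alpha x^4\pm\frac{x^6}{100}.$$
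Lemma A.1 gives $0\le\kappa_\alpha\le\frac1{100}$, so $0\le\Gamma_\pm''\le2$ on $[-1,1]$.

**Lemma IV.4 (Differential inequalities).** The function $\Phi$ is smooth on $[0,\infty)^2$. Its derivative $q=\partial_h\Phi$ equals $\mathbb E_\alpha\langle Q\rangle\in[0,1]$, and
$$N\partial_hq=\mathbb E_\alpha\big[\operatorname{tr}\Sigma^2+2(\alpha-1)m^{\mathsf T}\Sigma m\big]+\tfrac{\alpha(\alpha-1)}2\operatorname{Var}_\alpha|m|^2, \tag{7}$$
$$\partial_\tau\Phi\ge\Gamma_-(q). \tag{8}$$
If $\alpha=1+\rho$, then also $\partial_hq\ge0$ and
$$\partial_\tau\Phi\le\Gamma_+(q)+\frac2{\rho N}\,\partial_hq. \tag{9}$$

*Proof.* Write $F$ for $F_{\tau,h}$. Almost surely $0<F\le2^Ke^{\|\xi\|_1}$, and for fixed $N$ each $\xi$-derivative of $\ln F$ is bounded. This gives smoothness and justifies differentiating under the expectation.

Differentiating an expectation in $h$ applies $\mathcal L=\partial_h+\frac12\Delta_\xi$ to the integrand. We have
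$$\nabla F=Fm,\qquad\nabla m=\Sigma,\qquad\mathcal LF=0,\qquad\mathcal L(Fm)=0,$$
and hence $\mathcal Lm=-\Sigma m$. It follows that
$$\mathcal LF^\alpha=\tfrac{\alpha(\alpha-1)}2F^\alpha|m|^2,$$
$$\mathcal L(F^\alpha|m|^2)=F^\alpha\big[\tfrac{\alpha(\alpha-1)}2|m|^4+\operatorname{tr}\Sigma^2+2(\alpha-1)m^{\mathsf T}\Sigma m\big].$$
Since $|m|^2=N\langle Q\rangle$, these give the formula for $q$ and (7).

Increasing $K$ by one multiplies $F$ by $1+t\langle g\rangle$, with a fresh pair $(t,g)$. As $g$ and $-g$ have the same law,
$$\partial_\tau\Phi=\frac1{\gamma\eta}\,\mathbb E_\alpha\mathbb E_{t,g}\,\phi_\alpha(t\langle g\rangle).$$
By Lemma A.1, this lies between the two values
$$\mathbb E_\alpha\Big[\tfrac12\langle Q^2\rangle+\kappa_\alpha\langle Q^2\rangle^2\pm\tfrac1{100}\langle Q^6\rangle\Big].$$
The function $x^2/2-x^6/100$ is convex on $[-1,1]$, and $\mathbb E_\alpha[\langle Q^2\rangle^2]\ge q^4$. Jensen's inequality therefore gives (8).

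The upper value is at most $\mathbb E_\alpha\langle\Gamma_+(Q)\rangle\le\Gamma_+(q)+v$, where $v=\mathbb E_\alpha\langle(Q-q)^2\rangle$. From $N^2\langle Q^2\rangle=\operatorname{tr}(\Sigma+mm^{\mathsf T})^2$ we get
$$N^2v=\mathbb E_\alpha\big[\operatorname{tr}\Sigma^2+2m^{\mathsf T}\Sigma m\big]+\operatorname{Var}_\alpha|m|^2 .$$
All three terms are nonnegative. For $\alpha=1+\rho$, comparison with (7) gives $N\partial_hq\ge\frac\rho2N^2v$, which proves the remaining claims. ∎

The initial value $\chi(h)=\Phi(0,h)$ does not depend on $N$. For $0<s\le\frac1{24}$, put $T=1+s$ and
$$\Psi_\pm(h,p)=\chi(h)-ph+T\,\Gamma_\pm(p).$$
Use Lemma A.2(a), together with $1-1/T=s-s^2+O(s^3)$ and $\kappa_\alpha=\kappa_1+O(\rho)$. For $0\le x\le24$ these give
$$\Psi_\pm\Big(xs,\frac{xs}T\Big)=s^3\Big(\frac{x^2}2-\frac{x^3}3\Big)+s^4\Big(\big(\tfrac5{12}+\kappa_1\big)x^4-\frac{x^2}2\Big)+O(\rho s^3+s^5). \tag{10}$$
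At $x=1$, the two main terms sum to
$$\Lambda(s)=\frac{s^3}6+\Big(\frac{\gamma\mu}{4\eta}-\frac1{12}\Big)s^4. \tag{11}$$

## V. Success exponent

By Lemma IV.1 and (6), secrecy calls for an upper bound on $\Phi$ when $\alpha>1$.

**Lemma V.1 (Moment for Eve).** If $\alpha=1+\rho$ and $s>0$ is below an absolute constant, then
$$\Phi(1+s,0)\le\Lambda(s)+O(\rho s^3+s^5)+\frac5{\rho\sqrt N}.$$

*Proof.* We choose the interpolation path adaptively, as in [11]. For $0<h_0\le N^{-1/2}$, solve
$$h'(\tau)=-\Gamma_+'\big(q(\tau,h(\tau))\big),\qquad h(T)=h_0,$$
backwards on $[0,T]$. The right side is smooth, bounded and nonpositive, so the solution exists and stays positive. Moreover,
$$\frac{\partial h(\tau)}{\partial h_0}=\exp\int_\tau^T\Gamma_+''(q)\,\partial_hq\;d\tau'\ge1 .$$
Since $\partial_hq\ge0$ and $0\le q\le1$, a change of variable gives, for every $\tau$,
$$\int_0^{N^{-1/2}}\partial_hq(\tau,h(\tau))\,dh_0\le1. \tag{12}$$

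By (9) and the convexity of $\Gamma_+$, every $p\in[0,1]$ satisfies
$$\frac d{d\tau}\Phi(\tau,h(\tau))\le\Gamma_+(q)-q\Gamma_+'(q)+\frac{2\,\partial_hq}{\rho N}\le\Gamma_+(p)+p\,h'(\tau)+\frac{2\,\partial_hq}{\rho N}.$$
Integrating in $\tau$,
$$\Phi(T,0)\le\Phi(T,h_0)\le\min_{p\in[0,1]}\Psi_+(h(0),p)+h_0+\frac2{\rho N}\int_0^T\partial_hq\,d\tau .$$
Averaging over $h_0$ and using (12), we obtain
$$\Phi(T,0)\le\sup_{h\ge0}\min_{p\in[0,1]}\Psi_+(h,p)+\frac5{\rho\sqrt N}.$$
It remains to choose $p$ for each $h$.

If $h\ge24s$, take $p=\chi'(h)$. By Lemma A.2, $p\ge\chi'(24s)\ge12s$ for small $s$, and
$$\Psi_+(h,p)\le-\frac{p^2}2-\frac{p^3}{12}+\frac{Tp^2}2+\frac{p^3}{25}\le\frac{sp^2}2-\frac{p^3}{24}\le0\le\Lambda(s).$$

If $h=xs$ with $x\le24$, take $p=h/T$ and use (10). The coefficient of $s^3$ is
$$\tfrac16-\tfrac16(x-1)^2(2x+1)\le\tfrac16-\tfrac16(x-1)^2.$$
The coefficient of $s^4$ differs from its value at $x=1$ by at most $C|x-1|$, with $C$ absolute. The lemma follows because $Cs^4|x-1|-s^3(x-1)^2/6\le\frac32C^2s^5$. ∎

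## VI. Error exponent

For reliability we need a lower bound on $\Phi$ when $\alpha<1$.

**Lemma VI.1 (Moment for Bob).** If $\alpha=1-\rho$ and $s>0$ is below an absolute constant, then
$$\Phi(1+s,0)\ge\Lambda(s)-O(\rho s^3+s^5).$$

*Proof.* Put $p=s/T$ and follow the straight path $h(\tau)=(T-\tau)\Gamma_-'(p)$. By (8) and convexity,
$$\frac d{d\tau}\Phi(\tau,h(\tau))\ge\Gamma_-(q)-q\Gamma_-'(p)\ge\Gamma_-(p)-p\Gamma_-'(p).$$
Hence $\Phi(T,0)\ge\Psi_-(h(0),p)$, where $h(0)=s+O(s^3)$.

Between $s$ and $h(0)$, Lemma A.2(a) gives $\partial_h\Psi_-=\chi'-p=O(s^2)$. So $\Psi_-(h(0),p)=\Psi_-(s,p)+O(s^5)$. Now apply (10) with $x=1$. ∎

## VII. Converse for short memory

This section concerns the BSC–BEC channel. We construct a small deviation of Eve's erasures under which she learns as much as Bob.

Write $\phi=\phi_1$ and $\tilde\phi(x)=\phi(\sqrt{\eta_b}\,x)$. Given $(U,\tilde X)\to X\to YZ$, put
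$$m=\mathbb E[X|U,\tilde X],\qquad\bar m=\mathbb E[X|U],\qquad[\zeta]=\mathbb E[\zeta(m)-\zeta(\bar m)].$$
The bracket is linear in the function $\zeta$, and is nonnegative when $\zeta$ is convex. Also,
$$I(\tilde X\wedge X|U)=[\phi],\qquad I(\tilde X\wedge Y|U)=[\tilde\phi],\qquad I(\tilde X\wedge Z|U)=\eta_e[\phi].$$
For $\beta\ge\eta_b^2$ and $|x|<1$,
$$(\beta\phi-\tilde\phi)''(x)=\sum_{j\ge0}(\beta-\eta_b^{j+1})x^{2j}\ge\beta-\eta_b+(\beta-\eta_b^2)x^2. \tag{13}$$
In particular, $\eta_b\phi-\tilde\phi$ is convex.

We will replace channel outputs one at a time. By the chain rule, replacing $A$ by $A'$ changes the information about $\tilde X$ by $I(\tilde X\wedge A'|U)-I(\tilde X\wedge A|U)$, where $U$ collects the other outputs.

**Lemma VII.1 (Test channel).** There are $c_1,C_1>0$, depending only on $\eta_e$, with the following property. If $k\delta\le c_1$, then for every $P_{X^k|\tilde X}$ there is a channel $V(z^k|\tilde x,x^k)$, with output $\hat Z^k$, such that:

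1. $D\big(V(\cdot|\tilde x,x^k)\,\|\,W_e^k(\cdot|x^k)\big)\le C_1(k\delta)^3$ for all $\tilde x,x^k$;
2. $I(\tilde X\wedge\hat Z^k)\ge I(\tilde X\wedge Y^k)$ for every distribution of $\tilde X$.

*Proof.* Put $u=4k\delta$ and $w=\sqrt{4u/(1-\eta_e)}$. Let $\omega(x)$ be $x$ clipped to $[-w,w]$, and let $\zeta$ be an antiderivative of $\omega$, so that $\zeta$ is convex.

Use a subscript $i$ on $m$, $\bar m$ and the bracket when $X=X_i$ and $U=Z_{\sim i}=(Z_j)_{j\ne i}$. Then $m_i$ is a function of $(\tilde x,z_{\sim i})$ determined by $P_{X^k|\tilde X}$ alone. Set it to 0 where it is undefined.

The channel $V_i$ passes the coordinates other than $i$ through $W_e$. It then reveals $x_i$ with probability $\eta_e(1+ux_i\omega(m_i))$ and erases it otherwise. For small $c_1$, this is a probability and $w\le\frac12$. Let $V=\operatorname{Avg}_iV_i$. By convexity and the $\chi^2$ bound, the divergence in part 1 is at most $\eta_eu^2w^2/(1-\eta_e)=O((k\delta)^3)$.

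*Eve's gain.* Let $P(\tilde x|z^k)$ be the posterior under $W_e^k$. Nonnegativity of divergence gives
$$I(\tilde X\wedge\hat Z^k)\ge\mathbb E\ln\frac{P(\tilde X|\hat Z^k)}{P(\tilde X)}.$$
Under $V_i$, split this logarithm into the contribution of $z_{\sim i}$ and that of $z_i$ given $z_{\sim i}$. The first has the same mean as under $W_e^k$. The second is 0 on an erasure, and otherwise equals
$$\iota_i=\ln\frac{1+X_im_i}{1+X_i\bar m_i}.$$
Therefore
$$I(\tilde X\wedge\hat Z^k)-I(\tilde X\wedge Z^k)\ge\eta_eu\operatorname{Avg}_i\mathbb E[\omega(m_i)X_i\iota_i].$$

Put $p_\pm=(1\pm m_i)/2$, $\bar p_\pm=(1\pm\bar m_i)/2$ and
$$D_\pm=p_\pm\ln(p_\pm/\bar p_\pm)-p_\pm+\bar p_\pm\ge0.$$
Then
$$\mathbb E[X_i\iota_i|\tilde X,Z_{\sim i}]=m_i-\bar m_i+D_+-D_-,\qquad\mathbb E[D_++D_-]=[\phi]_i .$$
Since $\omega(m_i)(m_i-\bar m_i)\ge\zeta(m_i)-\zeta(\bar m_i)$ and $|\omega|\le w$, we get
$$I(\tilde X\wedge\hat Z^k)-I(\tilde X\wedge Z^k)\ge\eta_eu\operatorname{Avg}_i[\zeta-w\phi]_i. \tag{14}$$

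*Bob's advantage.* Let $\mathcal I(\beta)$ and $[\cdot]_{i,\beta}$ denote $I(\tilde X\wedge Z^k)$ and $[\cdot]_i$ when letters are revealed with probability $\beta$ instead of $\eta_e$. Differentiating in each coordinate's probability gives $\mathcal I'(\beta)=\sum_i[\phi]_{i,\beta}$.

Replace Bob's outputs one at a time by erasure outputs with $\beta=\eta_b$, treating coordinate $i$ last. No step decreases the information, since $\eta_b\phi-\tilde\phi$ is convex. Keeping the increase from the last step,
$$I(\tilde X\wedge Y^k)\le\mathcal I(\eta_b)-[\eta_b\phi-\tilde\phi]_{i,\eta_b}.$$

The bracket $[\cdot]_{i,\beta}$ of a convex function is an average, over erasure patterns, of nonnegative numbers that do not depend on $\beta$. For small $c_1$ and $\beta\in[\eta_e,\eta_b]$, the probability of each pattern is within a factor 2 of its value at $\eta_e$. Integrating $\mathcal I'$ over this interval and averaging over $i$ gives
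$$I(\tilde X\wedge Y^k)-I(\tilde X\wedge Z^k)\le\tfrac12\operatorname{Avg}_i\big[\eta_eu\,\phi-(\eta_b\phi-\tilde\phi)\big]_i. \tag{15}$$

*Comparison.* Put $\beta_0=\eta_b-\eta_eu(1+2w)$. Subtracting (15) from (14),
$$I(\tilde X\wedge\hat Z^k)-I(\tilde X\wedge Y^k)\ge\tfrac12\operatorname{Avg}_i\big[2\eta_eu\,\zeta+\beta_0\phi-\tilde\phi\big]_i.$$
For small $c_1$ we have $\beta_0-\eta_b^2\ge\eta_e(1-\eta_e)/2$. By (13), the function in the bracket has second derivative at least
$$2\eta_eu\,\mathbf 1\{|x|<w\}-2\eta_eu+\tfrac12\eta_e(1-\eta_e)x^2 .$$
This is nonnegative by the choice of $w$. The first derivative is continuous at $\pm w$, so the function is convex and part 2 follows. ∎

**Lemma VII.2 (Single-guess attack).** Let $\mathsf S$ be a function of $\tilde X$, with $\tilde X\to X^n\to Z^n$. Let $\hat Z^n$ be the output of a channel $V(z^n|\tilde x,x^n)$ whose divergence from $W_e^n$ is at most $d$ at every input. Then, already for $\lambda=1$,
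$$-\ln s_e\le H(\mathsf S|\hat Z^n)+d.$$

*Proof.* Let Eve sample her guess from the posterior $\hat P(l|z^n)$ computed under $V$. Her best deterministic guess does at least as well. By a change of measure and Jensen's inequality,
$$s_e\ge\mathbb E\Big[\hat P(\mathsf S|\hat Z^n)\frac{W_e^n(\hat Z^n|X^n)}{V(\hat Z^n|\tilde X,X^n)}\Big]\ge e^{-H(\mathsf S|\hat Z^n)-d}.\qquad∎$$

## VIII. Results

The construction is not limited to binary channels.

**Theorem VIII.1 (Achievable exponents).** For every $\theta\in(0,1]$ and $r\in(0,1)$ there are $c,\delta_0>0$ with the following property. Suppose a finite wiretap channel has input distributions $P_\pm$ whose parameters (1) satisfy
$$\eta_e>0,\qquad\eta_b=(1+\delta)\eta_e\ \text{ with }\ 0<\delta\le\delta_0,\qquad\frac{\mu_e}{\eta_e}-\frac{\mu_b}{\eta_b}\le\theta .$$
Then for $0\le R_\lambda\le R_L\le r\eta_e\delta^2/(4\theta)$, there are codes with
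$$E_b\ge c\,\eta_e\delta^{5/2},\qquad S_e\ge\min\{R_L-R_\lambda,\ c\,\eta_e\delta^{5/2}\},\qquad\ell\mathrel{\dot\le}e^{-nc\eta_e\delta^{5/2}}.$$

The condition on $\mu$ always holds with $\theta=1$. The constants do not depend on the alphabets.

*Proof.* Use the hidden-word prefix with
$$s=\sqrt{\frac{\delta}{\gamma\theta}},\qquad\rho=c_2s,\qquad N=\Big\lceil\frac{2\gamma\eta_en}{1+s}\Big\rceil,$$
where $c_2\in(0,1]$ is chosen below. Then $N/(2n)\to\nu=\gamma\eta_e/(1+s)$.

The ratio $2\gamma\eta n/N$ tends to $1+s$ for Eve. For Bob it tends to $1+s_b$, where $s_b=s+\delta+s\delta$. Since $\delta=\gamma\theta s^2\le s^2$, we have $s_b=s+O(s^2)$.

For small $\delta_0$, Lemmas V.1 and VI.1 together with (6) verify the hypotheses of Lemma IV.1 with
$$I_e=\nu\big[\Lambda_e(s)+O(\rho s^3+s^5)\big],\qquad I_b=\nu\big[\Lambda_b(s_b)-O(\rho s^3+s^5)\big].$$
The factor $\alpha$ in (6) has been absorbed into the error terms. By (11),
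$$I_b-I_e\ge\nu\Big[\frac{\delta s^2}2-\frac{\gamma\theta s^4}4-O(c_2+s)s^4\Big]=\frac{\eta_e\delta^2}{4\theta(1+s)}\Big[1-O\Big(\frac{c_2+s}\theta\Big)\Big].$$
Choose $c_2$ and $\delta_0$, depending only on $r$ and $\theta$, so that this is at least $\frac{1+r}2\cdot\frac{\eta_e\delta^2}{4\theta}$. Lemma IV.1 then applies with
$$E_0\ge\frac{c_2(1-r)}{24\,\theta}\,s\,\eta_e\delta^2=c\,\eta_e\delta^{5/2}.\qquad∎$$

**Theorem VIII.2 (Unbounded gain).** Fix $\eta_e\in(0,1)$ and $0\le r_\lambda<r_L<1/3$. There are $c,C,\delta_0>0$ such that the following hold on the BSC–BEC channel for $0<\delta\le\delta_0$.

1. At rates $R_L=r_LC_s$ and $R_\lambda=r_\lambda C_s$, there are codes with $E_b\ge c\delta^{5/2}$ and $S_e\ge c\delta^{5/2}$.
2. At any rates and for every $k\ge1$, every sequence of codes with residual memory $k$ has $S_e\le Ck^2\delta^3$.
3. At the rates of part 1, there are codes with residual memory 1 that have $E_b\ge c\delta^3$ and $S_e\ge c\delta^3$.
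4. Every reliable sequence of codes has $S_e\le C_s\le C\delta^2$.

*Proof.* For part 1, apply Theorem VIII.1 with $\theta=1-\eta_e$ and any $r\in(3r_L,1)$. Here $\mu_e/\eta_e-\mu_b/\eta_b=1-\eta_b\le\theta$. By (4), the rate condition holds for small $\delta$, and $R_L-R_\lambda$ has order $\delta^2$. Part 3 is Example IV.2.

For part 4, replacing outputs one at a time gives $I(\mathsf S\wedge Y^n)-I(\mathsf S\wedge Z^n)\le nC_s$. Fano's inequality gives $H(\mathsf S|Y^n)=o(n)$, so $H(\mathsf S|Z^n)\le nC_s+o(n)$. Now apply Lemma VII.2 with $V=W_e^n$.

This argument needs only $H(\mathsf S|Y^n)=o(n)$, so it also covers codes with residual memory $k$. It proves part 2 when $k\delta>c_1$, because then $\delta^2\le k^2\delta^3/c_1$.

Suppose $k\delta\le c_1$, and take $\tilde X$ and the blocks from Definition III.1. On each block $\mathcal B$, independently, apply the test channel that Lemma VII.1 provides for $P_{X_{\mathcal B}|\tilde X}$. The total divergence is at most
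$$C_1\delta^3\sum_{\mathcal B}|\mathcal B|^3\le nC_1k^2\delta^3.$$
By Lemma VII.2, it suffices to show that $H(\tilde X|\hat Z^n)=o(n)$.

Let $X_*^n$ have the same block laws as $X^n$ given $\tilde X$, but with conditionally independent blocks. Denote its outputs by $Y_*^n$ and $\hat Z_*^n$. For this input, conditioning on the outputs of other blocks changes only the law of $\tilde X$. We may therefore apply Lemma VII.1 one block at a time, which gives
$$I(\tilde X\wedge\hat Z_*^n)\ge I(\tilde X\wedge Y_*^n).$$

Condition 2 of Definition III.1 says that the conditional divergence of $X^n$ from $X_*^n$, given $\tilde X$, is $o(n)$. By Marton's inequality and Jensen's inequality, the two can be coupled given $\tilde X$ so that they differ in $o(n)$ blocks on average. Couple the outputs to agree on blocks where the inputs agree.

Fano's inequality, applied letter by letter, now shows that $H(\hat Z_*^n|\hat Z^n)$ and $H(Y^n|Y_*^n)$ are $o(n)$. Hence
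$$I(\tilde X\wedge\hat Z^n)\ge I(\tilde X\wedge Y^n)-o(n)=H(\tilde X)-o(n),$$
as required. ∎

Thus, on these channels, the bound on $S_e$ in [1, Section VII] is $O(\delta^3)$ whenever the accompanying bound on $E_b$ is positive. At the rates of part 1, it falls short of the optimum by a factor $\Omega(\delta^{-1/2})$. Matching the new codes requires residual memory $\Omega(\delta^{-1/4})$.

The same separation holds for leakage. Fix $k$, let $R_L=r_LC_s$, and let $\delta$ be small. Part 2 and (3) with $\lambda=1$ bound the exponent of $\ell$ by $Ck^2\delta^3$ for codes with residual memory $k$. Theorem VIII.1 attains $\Omega(\delta^{5/2})$.

## IX. Conclusion

Decodable junk data and a prefix DMC suffice to reach the secrecy capacity, but they need not give the right order for the success exponent. On the BSC–BEC channel near zero secrecy capacity, prefix noise with long memory raises the success exponent from order $\delta^3$ to at least order $\delta^{5/2}$. The error exponent obeys the same lower bound.

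Two questions remain. First, the possible gain over residual memory 1 lies between orders $\delta^{-1/2}$ and $\delta^{-1}$, and we have not determined it. Second, our analysis gives the gain only at rates below one third of the secrecy capacity. That fraction comes from the factor 3 in the fourth moment in Lemma A.1. We do not know whether an unbounded gain persists at higher rates.

## Appendix

**Lemma A.1 (One channel use).** There is an absolute constant $a\in(0,1]$ for which the following holds. For every channel with $\eta>0$, every $\alpha\in[\frac12,\frac32]$, and every distribution $\langle\cdot\rangle$ on $\{\pm1\}^N$, we have $0\le\kappa_\alpha\le\frac1{100}$ and
$$\Big|\frac{\mathbb E\phi_\alpha(t\langle g\rangle)}{\gamma\eta}-\frac{\langle Q^2\rangle}2-\kappa_\alpha\langle Q^2\rangle^2\Big|\le\frac{\langle Q^6\rangle}{100}.$$
Here $t=t(z)$ with $z\sim\pi$, and $g$ is an independent copy of $g_1$.

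*Proof.* Take words $\sigma^1,\dots,\sigma^j$ with $j\in\{2,4,6\}$, and put $Q_{uv}=\sigma^u\cdot\sigma^v/N$. The Gaussian variables $(\sigma^u)^{\mathsf T}G_1\sigma^u/N$ have covariances $Q_{uv}^2$. Writing each sine in exponentials gives
$$\mathbb E\prod_{u=1}^jg(\sigma^u)=(-1)^{j/2}e^{-ja^2/2}\operatorname*{Avg}_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\,e^{-y},\qquad y=a^2\sum_{u<v}\epsilon_u\epsilon_vQ_{uv}^2 .$$
Expand
$$e^{-y}=1-y+\frac{y^2}2+O\Big(a^6\sum_{u<v}Q_{uv}^6\Big).$$
A monomial survives the average only if it contains every $\epsilon_u$ an odd number of times. Averaging over the words, we find that, up to errors $O(a^6\langle Q^6\rangle)$,
$$\mathbb E\langle g\rangle^2=\gamma\langle Q^2\rangle,\qquad\mathbb E\langle g\rangle^4=3\gamma^2\langle Q^2\rangle^2,\qquad\mathbb E\langle g\rangle^6=0 .$$
Substitute these into (2), and use $\mathbb Et^6\le\mu\le\eta$ and $\gamma\ge a^2/e$. The left side of the claim is then $O(a^4\langle Q^6\rangle)$. Also $\kappa_\alpha=O(a^2)$, so any sufficiently small $a$ works. ∎

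**Lemma A.2 (One hidden bit).** Let $\alpha=1\pm\rho$ with $0<\rho\le\frac12$. Then $\chi(0)=\chi'(0)=0$, and the following hold.

(a) For $0\le h\le1$,
$$\chi'(h)=h-h^2+\tfrac53h^3+O(\rho h^2+h^4).$$

(b) If $\alpha=1+\rho$, then $\chi$ is convex. For every $h\ge0$, the number $p=\chi'(h)$ satisfies
$$ph-\chi(h)\ge\frac{p^2}2+\frac{p^3}{12}.$$

*Proof.* Take $N=1$ and $\tau=0$, so that $m=\tanh\xi$, $\Sigma=1-m^2$ and $\chi'=\mathbb E_\alpha m^2$. Equation (7) becomes
$$\chi''=\mathbb E_\alpha\big[(1-m^2)\big(1-m^2+2(\alpha-1)m^2\big)\big]+\tfrac{\alpha(\alpha-1)}2\operatorname{Var}_\alpha m^2. \tag{16}$$

The expectation $\mathbb E_\alpha$ reweights $\xi\sim\mathcal N(0,h)$ by $\cosh^\alpha\xi$. For $h\le1$, this gives $\mathbb E_\alpha m^2=O(h)$ and $\mathbb E_\alpha m^4=3h^2+O(h^3)$. Hence
$$\chi''=1-2\chi'+3h^2+O(\rho h+h^3).$$
Solving this linear equation with $\chi'(0)=0$ gives (a).

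For $\alpha=1+\rho$, the first term of (16) lies in $[0,1-\chi']$ and the second in $[0,\frac38\chi']$. So $0\le\chi''\le1-\chi'/2$, and therefore $(1+\chi'/2)\chi''\le1$. Integrating gives $y\ge\chi'(y)+\chi'(y)^2/4$ for all $y\ge0$. Thus
$$ph-\chi(h)=\int_0^hy\,\chi''(y)\,dy\ge\frac{p^2}2+\frac{p^3}{12}.\qquad∎$$

**Lemma A.3 (Secrecy capacity).** The BSC–BEC channel satisfies (4).

*Proof.* In the notation of Section VII with $U$ constant, $C_s=\max[\tilde\phi-\eta_e\phi]$. For small $\delta$, put
$$d=\eta_e-\eta_b^2>0,\qquad x_0^2=\frac{3\eta_e\delta}d<1,\qquad\zeta_0(x)=\frac d{12}\big(|x_0^2-x^2|^+\big)^2 .$$
By (13), the function $\eta_e\phi-\tilde\phi-\frac d{12}(x^2-x_0^2)^2$ is convex. Adding the convex function $\frac d{12}(|x^2-x_0^2|^+)^2$ shows that $\eta_e\phi-\tilde\phi-\zeta_0$ is convex. Hence
$$[\tilde\phi-\eta_e\phi]\le-[\zeta_0]\le\max\zeta_0=\frac{3\eta_e^2\delta^2}{4d}.$$
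By (2), taking $m=\pm x_0$ with equal probabilities attains this value up to $O(\delta^3)$. Finally, $d=\eta_e(1-\eta_e)+O(\delta)$. ∎
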